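\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hV}{\widehat V}
\newcommand{\bQ}{\bar Q}
\newcommand{\bV}{\bar V}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathds{1}}
\newcommand{\Reg}{\mathrm{Regret}_K}

\title{A Short Regret Proof via Next-Visit Policy Optimization\\ in Adversarial MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic MDPs whose dynamics are unknown and whose rewards are chosen by an adversary and revealed after each episode. With horizon $H$, $S$ states in total, $A$ actions and $K$ episodes, Schlisselberg, Cohen and Mansour showed that expected regret $\tO(\sqrt{H^3SAK}+H^3S^2A)$ is attainable. We give a short, elementary proof of the sharper bound $2\sqrt{H^3SAK\log A}$, valid for every $K$. We use a different algorithm, NVPO, which runs Hedge at each state and builds no transition model. It postpones the evaluation of a state-action pair until the next visit to that pair, and it discounts the pair according to the time since the previous visit. A coupling shows that its estimates are exactly unbiased for the discounted values, although the policy keeps changing. The rest of the proof consists of Jensen's inequality and telescoping sums. No concentration inequality is needed.
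\end{abstract}

\section{Introduction}

In a standard MDP the learner faces the same rewards in every episode. In an adversarial MDP \citep{even2009} the rewards vary arbitrarily, and the learner competes with the best fixed policy. When the dynamics are known, mirror descent over occupancy measures gives the optimal rate \citep{zimin2013}. When they are unknown \citep{neu2012}, the right dependence on the number of states has required much longer arguments, even if each reward function is eventually revealed in full.

Write $H$ for the horizon, $S$ for the number of states summed over layers, $A$ for the number of actions and $K$ for the number of episodes. \citet{rosenberg2019} proved a bound of $\tO(HS\sqrt{AK})$, and \citet{tiapkin2025} replaced $S$ by $\sqrt S$ at the price of a higher power of $H$. The main theorem of \citet[Theorem~5.1]{scm2026} improves both leading terms by attaining
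\begin{align}\label{eq:target}
    \E[\Reg]=\tO\bigl(\sqrt{H^3SAK}+H^3S^2A\bigr).
\end{align}

We prove \eqref{eq:target} under the same assumptions, in the stronger form $\E[\Reg]\le 2\sqrt{H^3SAK\log A}$ (Theorem~\ref{thm:main}). The simplification comes from a change of algorithm, so what we reprove is the regret guarantee; we make no new claim about their algorithm, VOPO. Table~\ref{tab:comparison} compares the bounds.

\begin{table}[t]
\centering
\small
\begin{tabular}{l l l}
\hline
Result & Feedback & Regret \\
\hline
\citet{rosenberg2019} & full & $\tO(HS\sqrt{AK})$ \\
\citet{tiapkin2025} & full & $\tO(\sqrt{H^6SAK})$ \\
\citet{scm2026} & full & $\tO(\sqrt{H^3SAK}+H^3S^2A)$ \\
This work & full & $2\sqrt{H^3SAK\log A}$ \\
\citet{li2026} & bandit & $\tO(H\sqrt{SAK}+H^2S^3A^2\max\{SA,H^2\})$ \\
\citet{zhang2026} & bandit & $\tO(H\sqrt{SAK}+S^5A)$ \\
Lower bound \citep{domingues2021} & full & $\Omega(H\sqrt{SAK})$ \\
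\hline
\end{tabular}
\caption{Adversarial MDPs with unknown dynamics. The first two rows list leading terms only. Section~\ref{sec:related} describes two further bandit results.}
\label{tab:comparison}
\end{table}

The main obstacle in a model-based proof is dependence. The empirical model is applied to value functions that were computed from the same data. Bounding the error uniformly over all value functions loses a factor $\sqrt S$, and avoiding that loss calls for epochs, restarts and a union bound over the possible histories of the visit counts.

Our algorithm, \emph{NVPO} (Next-Visit Policy Optimization), evaluates episode $k$ using only samples drawn from episode $k$ onward. At each state it takes the first action played there, and at each state-action pair the first transition observed. The policy at a state changes only after the state is visited, so that first action is a sample from the policy of episode $k$, however late it is played. Joining these samples gives an exact rollout of that policy from every pair. The rollout from a pair is known by the end of the next episode that visits it.

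Hedge therefore receives bounded, unbiased feedback with a delay. We pay for the delay by discounting the loss-to-go of each pair according to its \emph{age}, the time since its last visit. The learner bears the cost of a discount only when it visits the pair, and the ages of a pair at its visits sum to at most $K$. Summing over pairs gives the factor $SAK$.

\paragraph{Summary of contribution.}
\begin{itemize}
    \item We give a self-contained proof of \eqref{eq:target} that uses no confidence sets, restarts, variance bounds or concentration inequalities. The bound has no additive term and no $\log K$ factor.
    \item We introduce the next-visit estimator and show that it is exactly unbiased, without any control on how fast the policy moves (Lemma~\ref{lem:arrows}). This is the new step that makes the proof short.
\end{itemize}

\subsection{Related Work}\label{sec:related}

\paragraph{Adversarial MDPs with full information.}
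\citet{tiapkin2025} and \citet{scm2026} run policy optimization in an empirical model and restart whenever a count doubles. Both control the model error with the profile argument of \citet{zhang2025}. The second paper also adapts the quasi-optimism of \citet{lee2025} and adds a bonus equal to the variance term in the regret of Hedge. Our discount has the same purpose as that bonus and as the dilated bonus of \citet{luo2021}: it moves a cost from the states visited by the comparator to those visited by the learner.

\paragraph{Adversarial MDPs with bandit feedback.}
Two papers on this harder problem are the closest to ours in technique. \citet{kulkarni2026} introduced the idea of evaluating a policy from later episodes and treating the wait as delayed feedback. They obtain $\tO(H^{5/2}\sqrt{SAK}+H^4S^2A)$, using rejection sampling to correct for changes of policy. \citet{levy2026} obtain $\tO(H^{7/4}\sqrt{SAK})$ without a model.\footnote{Versions of this preprint differ. Our description refers to the one that states this bound. Another describes its bound as a factor $\sqrt H$ from optimal, which is the rate considered here. We claim no priority for the rate or for the absence of an additive term.} They freeze each state's policy over its own blocks of episodes and implement optimism as a multiplicative discount on the returns. We use these ideas as well, and our regret decomposition in Section~\ref{sec:unknown} is essentially Lemma~4.1 of \citet{levy2026}. Both analyses must bound the drift of the policy and treat rarely visited states separately. With full information, the next-visit estimator removes both steps.

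\citet{li2026} and \citet{zhang2026} reach the optimal leading term $\tO(H\sqrt{SAK})$, which is better than ours. Because of their additive terms, their stated bounds do not give \eqref{eq:target} for all $K$.

\paragraph{Delays and couplings.}
Comparing a delayed learner with one that has seen all the feedback is a standard device; see \citet{gyorgy2021}, and see \citet{hoeven2022} for delays that depend on the action. Waiting times stand in for inverse probabilities in geometric resampling \citep{neu2016}. Our coupling adapts the stack representation of a Markov chain \citep{wilson1996} to a chain whose law at a state changes between visits.

\section{Setting}

The state space is a disjoint union of layers $\mathcal S_1,\dots,\mathcal S_H$ with $S$ states in total, and there are $A\ge2$ actions. (With one action the regret is zero.) Episodes begin at a fixed $s_1\in\mathcal S_1$. Playing $a$ at $s\in\mathcal S_h$ leads to a state of $\mathcal S_{h+1}$ drawn from an unknown distribution $P(\cdot\mid s,a)$. Here $\mathcal S_{H+1}=\{\bot\}$, and all value functions and their estimates vanish at $\bot$. We write $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$.

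An oblivious adversary fixes reward functions $r_1,\dots,r_K$ with $r_k(s,a)\in[0,1]$. In episode $k$ the learner picks a randomized Markov policy $\pi_k$, follows it along a trajectory $(s_{k,h},a_{k,h})_{h\le H}$, and then sees all of $r_k$. We work with the losses $\ell_k=1-r_k$. This leaves the regret unchanged, since every episode has $H$ steps.

Let $q^\pi(s,a)$ be the probability that $\pi$ visits $(s,a)$. For any real function $g$ on pairs, the \emph{value of $\pi$ under $g$} is the expected sum of $g$ over the rest of the episode. It is determined by the first equation below and satisfies the second:
\begin{align}\label{eq:value}
    V(s)=\sum_a\pi(a\mid s)\bigl(g(s,a)+PV(s,a)\bigr),
    \qquad
    V(s_1)=\sum_{s,a}q^\pi(s,a)g(s,a).
\end{align}
Let $V_k^\pi$ be the value of $\pi$ under $\ell_k$. Let $\pi^\star$ be a Markov policy minimizing $\sum_kV_k^\pi(s_1)$; it does not depend on the learner's trajectories. The regret is
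\[
    \Reg=\sum_{k=1}^K\bigl(V_k^{\pi_k}(s_1)-V_k^{\pi^\star}(s_1)\bigr).
\]
Finally, $\one_k[s,a]$ is the indicator that episode $k$ visits $(s,a)$, and $\calF_k$ is the $\sigma$-algebra generated by the first $k$ trajectories.

\section{Next-Visit Policy Optimization}

We define NVPO and establish two properties. The means of its estimates satisfy a discounted Bellman equation under the true dynamics, and the discount covers the whole cost of delay.

\subsection{NVPO and Age Discounts}

Fix a learning rate $\eta>0$. The \emph{age} and the \emph{discount} of a pair in episode $k$ are
\begin{align}\label{eq:age}
    d_k(s,a)=k-\max\bigl(\{0\}\cup\{j<k:\one_j[s,a]=1\}\bigr),
    \qquad
    \rho_k(s,a)=e^{-\eta Hd_k(s,a)}.
\end{align}
The ages of a pair at its successive visits telescope to the time of its last visit, so
\begin{align}\label{eq:ages}
    \sum_{k=1}^K\one_k[s,a]\,d_k(s,a)\le K.
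\end{align}

Algorithm~\ref{alg:nvpo} keeps tables $\hQ_j$ and $\hV_j$ for each episode $j$. Each entry starts blank and is written at most once.

\begin{algorithm}[H]
\caption{NVPO: Next-Visit Policy Optimization}
\label{alg:nvpo}
\begin{algorithmic}[1]
\STATE Set $L(s,a)=0$ for all pairs and $\hV_j(\bot)=0$ for all $j$. Leave all other entries blank.
\FOR{$k=1,\dots,K$}
    \STATE Play $\pi_k(a\mid s)\propto e^{-\eta L(s,a)}$. Observe the trajectory, and store $\ell_k$ and $\rho_k$.
    \FOR{$h=H,\dots,1$, with $(s,a,s')=(s_{k,h},a_{k,h},s_{k,h+1})$}
        \STATE For each $j\le k$ with $\hQ_j(s,a)$ blank, write $\hQ_j(s,a)=\ell_j(s,a)+\hV_j(s')$ and add it to $L(s,a)$.
        \STATE For each $j\le k$ with $\hV_j(s)$ blank, write $\hV_j(s)=\rho_j(s,a)\,\hQ_j(s,a)$.
    \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The trajectory is processed backward, so every entry is written before it is read. The entry $\hQ_j(s,a)$ is written at the first visit to $(s,a)$ from episode $j$ onward, and $\hV_j(s)$ at the first such visit to $s$. In particular, when episode $k$ begins, $L(s,a)$ equals
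\begin{align}\label{eq:received}
    L_k(s,a)=\sum_{j\le k-d_k(s,a)}\hQ_j(s,a).
\end{align}
The quantities $\pi_k$, $d_k$ and $\rho_k$ are $\calF_{k-1}$-measurable. Moreover, $L$ changes only along the trajectory, so
\begin{align}\label{eq:lazy}
    \pi_{k+1}(\cdot\mid s)=\pi_k(\cdot\mid s)
    \qquad\text{if episode $k$ does not visit $s$.}
\end{align}

\subsection{Unbiased Evaluation}

For the analysis, we draw each random choice before it is needed. At the start of episode $k$, each state holds an action $\alpha_k(s)$ and each pair holds a successor $\sigma_k(s,a)$. We call these \emph{arrows}; they are hidden from the learner. Initially they are independent, with $\alpha_1(s)\sim\pi_1(\cdot\mid s)$ and $\sigma_1(s,a)\sim P(\cdot\mid s,a)$. Episode $k$ follows the arrows from $s_1$. The $2H$ arrows it used are then redrawn independently, actions from $\pi_{k+1}$ and successors from $P$. All other arrows stay in place.

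\begin{lemma}[Arrows remain fresh]\label{lem:arrows}
Conditionally on $\calF_{k-1}$, the arrows at the start of episode $k$ are independent, with $\alpha_k(s)\sim\pi_k(\cdot\mid s)$ and $\sigma_k(s,a)\sim P(\cdot\mid s,a)$.
\end{lemma}
\begin{proof}
The claim holds for $k=1$. Assume it for $k$, condition on $\calF_{k-1}$, and fix a trajectory $\tau$ of positive probability. Episode $k$ follows $\tau$ exactly when the $2H$ arrows on $\tau$ take the values that $\tau$ prescribes. This event involves no other arrow, so after conditioning on it the other arrows are still independent and have the same laws. By \eqref{eq:lazy}, these are the laws required for episode $k+1$. The arrows on $\tau$ are redrawn independently from the required laws.
\end{proof}

By the lemma, given the past, episode $k$ is a trajectory of $\pi_k$ under $P$. The construction thus reproduces the law of the true interaction, and we may use it to compute the expected regret.

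An arrow stays in place until it is used. Hence the first visit to $s$ from episode $k$ onward plays $\alpha_k(s)$, and the first such visit to $(s,a)$ moves to $\sigma_k(s,a)$. Every entry that NVPO writes therefore satisfies
\begin{align}\label{eq:rollout}
    \hQ_k(s,a)=\ell_k(s,a)+\hV_k\bigl(\sigma_k(s,a)\bigr),
    \qquad
    \hV_k(s)=\rho_k\bigl(s,\alpha_k(s)\bigr)\,\hQ_k\bigl(s,\alpha_k(s)\bigr).
\end{align}
We use the same backward recursion to define the entries that are never written. All entries then lie in $[0,H]$, and $\hQ_k,\hV_k$ are functions of $\ell_k$, $\rho_k$ and the arrows $\alpha_k,\sigma_k$.

Let $\bQ_k=\E[\hQ_k\mid\calF_{k-1}]$ and $\bV_k=\E[\hV_k\mid\calF_{k-1}]$, and fix $s\in\mathcal S_h$. The values of $\hV_k$ on $\mathcal S_{h+1}$ do not involve the arrow $\sigma_k(s,a)$, and the values $\hQ_k(s,\cdot)$ do not involve the arrow $\alpha_k(s)$. By Lemma~\ref{lem:arrows}, taking conditional expectations in \eqref{eq:rollout} gives
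\begin{align}\label{eq:bellman}
    \bQ_k(s,a)=\ell_k(s,a)+P\bV_k(s,a),
    \qquad
    \bV_k(s)=\sum_a\pi_k(a\mid s)\,\rho_k(s,a)\,\bQ_k(s,a).
\end{align}

\subsection{Matching the Discount to the Delay}

Fix a state $s$ and a realization of all arrows. Consider the Hedge distribution that has seen every estimate up to and including that of episode $k$:
\[
    w_k(a)=\exp\Bigl(-\eta\sum_{j\le k}\hQ_j(s,a)\Bigr),
    \qquad
    p_k(a)=\frac{w_k(a)}{\sum_{a'}w_k(a')}.
\]
By \eqref{eq:received}, the sum in the exponent consists of $L_k(s,a)$ and $d_k(s,a)$ further terms, each in $[0,H]$. Thus
\[
    \rho_k(s,a)\,e^{-\eta L_k(s,a)}\le w_k(a)\le e^{-\eta L_k(s,a)}.
\]
Using the lower bound in the numerator of $p_k(a)$ and the upper bound in its denominator gives $p_k(a)\ge\pi_k(a\mid s)\rho_k(s,a)$. The estimates are nonnegative, so for every action $a^\star$,
\begin{align}\label{eq:local}
    \sum_{k=1}^K\sum_a\pi_k(a\mid s)\rho_k(s,a)\hQ_k(s,a)
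    \le\sum_{k=1}^K\sum_ap_k(a)\hQ_k(s,a)
    \le\sum_{k=1}^K\hQ_k(s,a^\star)+\frac{\log A}{\eta}.
\end{align}
The last step is the be-the-leader inequality, whose two-line proof is given in Lemma~\ref{lem:hedge}. Since \eqref{eq:local} holds for every realization, it does not matter that the estimates are correlated with each other and with their delays.

\section{Unknown Dynamics}\label{sec:unknown}

Adding and subtracting $\bV_k(s_1)$ splits the expected regret in two:
\begin{align}\label{eq:decomposition}
    \E[\Reg]
    =\underbrace{\E\sum_{k=1}^K\bigl(\bV_k(s_1)-V_k^{\pi^\star}(s_1)\bigr)}_{\text{optimism}}
    +\underbrace{\E\sum_{k=1}^K\bigl(V_k^{\pi_k}(s_1)-\bV_k(s_1)\bigr)}_{\text{discount cost}}.
\end{align}

For the first term, take expectations in \eqref{eq:local}. Because $\pi_k$ and $\rho_k$ are $\calF_{k-1}$-measurable, we may replace $\hQ_k$ by $\bQ_k$ on both sides. Then \eqref{eq:bellman} gives, for every $s$ and $a$,
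\[
    \E\sum_{k=1}^K\bV_k(s)\le\E\sum_{k=1}^K\bigl(\ell_k(s,a)+P\bV_k(s,a)\bigr)+\frac{\log A}{\eta}.
\]
Average over $a\sim\pi^\star(\cdot\mid s)$ and subtract the recursion \eqref{eq:value} for each $V_k^{\pi^\star}$. With $\Delta(s)=\E\sum_k\bigl(\bV_k(s)-V_k^{\pi^\star}(s)\bigr)$, the result is
\[
    \Delta(s)\le\sum_a\pi^\star(a\mid s)\,P\Delta(s,a)+\frac{\log A}{\eta}.
\]
Since $\Delta(\bot)=0$, induction over the $H$ layers bounds the first term:
\begin{align}\label{eq:optimism}
    \Delta(s_1)\le\frac{H\log A}{\eta}.
\end{align}

For the second term, \eqref{eq:bellman} gives $\rho_k\bQ_k=\ell_k-(1-\rho_k)\bQ_k+P\bV_k$, so $\bV_k$ is the value of $\pi_k$ under $\ell_k-(1-\rho_k)\bQ_k$. We have $1-\rho_k\le\eta Hd_k$ and $0\le\bQ_k\le H$. Hence, by \eqref{eq:value},
\[
    V_k^{\pi_k}(s_1)-\bV_k(s_1)
    =\sum_{s,a}q^{\pi_k}(s,a)\bigl(1-\rho_k(s,a)\bigr)\bQ_k(s,a)
    \le\eta H^2\sum_{s,a}q^{\pi_k}(s,a)\,d_k(s,a).
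\]
Now $q^{\pi_k}(s,a)=\E[\one_k[s,a]\mid\calF_{k-1}]$, and $d_k$ is $\calF_{k-1}$-measurable. Summing over episodes and applying \eqref{eq:ages} to each pair yields
\begin{align}\label{eq:cost}
    \E\sum_{k=1}^K\bigl(V_k^{\pi_k}(s_1)-\bV_k(s_1)\bigr)
    \le\eta H^2\sum_{s,a}\E\sum_{k=1}^K\one_k[s,a]\,d_k(s,a)
    \le\eta H^2SAK.
\end{align}

\begin{theorem}[Unknown dynamics, full information]\label{thm:main}
For every transition function $P$, every $K\ge1$ and every sequence of $[0,1]$-valued reward functions fixed in advance, NVPO with $\eta=\sqrt{\log A/(HSAK)}$ satisfies
\[
    \E[\Reg]\le2\sqrt{H^3SAK\log A}.
\]
In particular, it attains \eqref{eq:target}.
\end{theorem}
\begin{proof}
Insert \eqref{eq:optimism} and \eqref{eq:cost} into \eqref{eq:decomposition}. For this $\eta$, each of the two bounds equals $\sqrt{H^3SAK\log A}$.
\end{proof}

The decomposition of \citet{scm2026} has four terms. Their model-bias term, which requires profiles, has no counterpart here because \eqref{eq:bellman} already holds with the true $P$. For the same reason there is no transition error for quasi-optimism to cover, and no changing model to force restarts. What remains of their inner regret and exploration bonus corresponds to \eqref{eq:optimism} and \eqref{eq:cost}. Their variance analysis is not needed either, since a discount can only shrink a loss and the bound $\hQ_k\le H$ suffices.

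\section{Discussion}

NVPO writes at most $KS(A+1)$ entries, each with a constant number of arithmetic operations. Its total running time is $O(SAK)$, the time needed to read the rewards. As written it also uses $O(SAK)$ memory, whereas the model-based algorithms can discard past rewards. Full information enters in one place: a visit to $(s,a)$ reads $\ell_j(s,a)$ for earlier episodes $j$ that did not visit the pair. The proof therefore does not cover bandit feedback.

Like \eqref{eq:target}, Theorem~\ref{thm:main} bounds the expected regret and lies a factor $\sqrt H$ above the lower bound. A likely source of this factor is that each estimate is a single rollout, whose variance can be of order $H^2$ at most layers. We do not know whether the optimal rate admits an equally short proof.

\begin{thebibliography}{99}

\bibitem[Domingues et~al.(2021)]{domingues2021}
O.~D. Domingues, P.~M\'enard, E.~Kaufmann, and M.~Valko.
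Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. In \emph{ALT}, 2021.

\bibitem[Even-Dar et~al.(2009)]{even2009}
E.~Even-Dar, S.~M. Kakade, and Y.~Mansour.
Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3), 2009.

\bibitem[Gy\"orgy and Joulani(2021)]{gyorgy2021}
A.~Gy\"orgy and P.~Joulani.
Adapting to delays and data in adversarial multi-armed bandits. In \emph{ICML}, 2021.

\bibitem[Kalai and Vempala(2005)]{kalai2005}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.

\bibitem[Kulkarni et~al.(2026)]{kulkarni2026}
A.~Kulkarni, K.~Nguyen, W.~Chang, and Y.~Dai.
Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.

\bibitem[Lee and Oh(2025)]{lee2025}
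H.~Lee and M.~Oh.
Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}, 2025.

\bibitem[Levy et~al.(2026)]{levy2026}
O.~Levy, A.~Rosenberg, A.~Cohen, and Y.~Mansour.
Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

\bibitem[Li and Tsuchiya(2026)]{li2026}
M.~Li and T.~Tsuchiya.
Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

\bibitem[Luo et~al.(2021)]{luo2021}
H.~Luo, C.-Y. Wei, and C.-W. Lee.
Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. In \emph{NeurIPS}, 2021.

\bibitem[Neu and Bart\'ok(2016)]{neu2016}
G.~Neu and G.~Bart\'ok.
Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Neu et~al.(2012)]{neu2012}
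G.~Neu, A.~Gy\"orgy, and C.~Szepesv\'ari.
The adversarial stochastic shortest path problem with unknown transition probabilities. In \emph{AISTATS}, 2012.

\bibitem[Rosenberg and Mansour(2019)]{rosenberg2019}
A.~Rosenberg and Y.~Mansour.
Online convex optimization in adversarial Markov decision processes. In \emph{ICML}, 2019.

\bibitem[Schlisselberg et~al.(2026)]{scm2026}
O.~Schlisselberg, A.~Cohen, and Y.~Mansour.
Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.

\bibitem[Tiapkin et~al.(2025)]{tiapkin2025}
D.~Tiapkin, E.~Chzhen, and G.~Stoltz.
Narrowing the gap between adversarial and stochastic MDPs via policy optimization. In \emph{AISTATS}, 2025. arXiv:2407.05704.

\bibitem[van~der Hoeven and Cesa-Bianchi(2022)]{hoeven2022}
D.~van~der Hoeven and N.~Cesa-Bianchi.
Nonstochastic bandits and experts with arm-dependent delays. In \emph{AISTATS}, 2022. arXiv:2111.01589.

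\bibitem[Wilson(1996)]{wilson1996}
D.~B. Wilson.
Generating random spanning trees more quickly than the cover time. In \emph{STOC}, 1996.

\bibitem[Zhang(2026)]{zhang2026}
M.~Zhang.
B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

\bibitem[Zhang et~al.(2025)]{zhang2025}
Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du.
Settling the sample complexity of online reinforcement learning. \emph{Journal of the ACM}, 2025. arXiv:2307.13586.

\bibitem[Zimin and Neu(2013)]{zimin2013}
A.~Zimin and G.~Neu.
Online learning in episodic Markovian decision processes by relative entropy policy search. In \emph{NeurIPS}, 2013.

\end{thebibliography}

\appendix

\section{Hedge}

The following is the exponential-weights form of the classical be-the-leader inequality \citep{kalai2005}.

\begin{lemma}\label{lem:hedge}
Let $\eta>0$ and $u_1,\dots,u_K\in\mathbb R^A$. Put $w_k(a)=\exp\bigl(-\eta\sum_{j\le k}u_j(a)\bigr)$, $W_k=\sum_aw_k(a)$ and $p_k=w_k/W_k$. Then, for every action $a^\star$,
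\[
    \sum_{k=1}^K\langle p_k,u_k\rangle\le\sum_{k=1}^Ku_k(a^\star)+\frac{\log A}{\eta}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, $\eta\langle p_k,u_k\rangle\le\log\sum_ap_k(a)e^{\eta u_k(a)}=\log(W_{k-1}/W_k)$. Sum over $k$, and use $W_0=A$ and $W_K\ge w_K(a^\star)$.
\end{proof}

\end{document}
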